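# Capped Trajectory Bellman Residual Minimization: Minimax-Optimal Rates from Verifiable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory Bellman Residual Minimization (TBRM) learns a KL-regularized policy from off-policy outcome rewards by treating logits as $Q$-values. For deterministic environments of horizon $H$ and a realizable $d$-dimensional model, Yuan et al. (2025) bound its sub-optimality after $N$ trajectories by $\widetilde O(H^{3/2}\sqrt{C_{\rm conc}\,d/N})$, where $C_{\rm conc}$ measures the coverage of every policy in the model. We determine the minimax rate of this problem. If the state-action density ratios of the optimal policy have $L_q$ norm at most $C$, with $1<q\le\infty$, the rate is

$$\min\big\{1,\ H^{\max\{1/2,\,1/q\}}\;C\,(d/N)^{1-1/q}\big\}.$$

This holds up to logarithms for parametric models and up to absolute constants for finite ones, uniformly over the regularization strength $\beta\in(0,1]$. Under $\chi^2$ coverage it saves a factor $H^2$ in sample complexity. Under bounded density ratios it replaces $N^{-1/2}$ by $N^{-1}$. The rate is attained by TBRM with a pessimistic choice among its solutions and a likelihood-ratio cap at decoding time. The main tool is a change-of-trajectory-measure inequality for clipped sums.

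## 1 Introduction

In reinforcement learning (RL) for language-model reasoning, a verifier scores each completed response. Appending a token is a deterministic transition, and the verifier is a deterministic function. The statistical difficulty is that the learner sees one score per response, and the responses may come from a policy far from the optimal one.

Yuan et al. (2025) proposed TBRM for this setting. It minimizes the square of the Bellman residual summed along a trajectory. Their main theorem assumes that a bounded, smooth, $d$-dimensional model contains the optimal $Q$-function. It states that, with high probability, any $\varepsilon_{\rm opt}$-minimizer $\widehat\theta$ of the loss satisfies

$$J_\beta(\pi^\star)-J_\beta(\pi_{\widehat\theta})\le\widetilde O\left(\sqrt{H\,C_{\rm conc}\Big(\beta^2\varepsilon_{\rm opt}+\frac{H^2d}{N}\Big)}\right).\tag{1}$$

Here $C_{\rm conc}$ is a state-action $\chi^2$ coverage coefficient, maximized over all policies in the model.

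Later work treats related problems with noise in the rewards or transitions. Ren and Xie (2026) obtain $N^{-1/2}$ rates from outcome labels under single-policy coverage and Bellman completeness. Rates of order $1/(\beta N)$ are known for KL-regularized bandits and for tabular problems with per-step rewards (Ji et al., 2026; Hao et al., 2026). The latter rates deteriorate as $\beta\to0$, and TBRM is run in practice with $\beta=0.002$. These results leave open the best possible guarantee in the setting of (1), which is the subject of this paper.

### 1.1 Our Results

1. **Algorithm.** We leave the TBRM loss unchanged and add two steps. A decoding rule caps the likelihood ratio to the reference policy. An optional pessimistic rule chooses among parameters of small loss. Neither step needs the behavior policy, the dynamics, or a coverage coefficient.

2. **Upper bounds.** With the cap, the factor $H^2$ in (1) disappears and the logits need not be bounded (Theorem 1). The guarantee extends to every $L_q$ notion of coverage, and its statistical term is $\widetilde O(\sqrt H\,Cd/N)$ at $q=\infty$. With pessimism, only $\pi^\star$ has to be covered (Theorem 2). Both results rest on a new change-of-measure inequality (Lemma 1).

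3. **Lower bounds.** The dependence on $H$, $C$, $d$ and $N$ is jointly optimal for every $q>1$ and $\beta\le1$, once $C$ exceeds an absolute constant (Theorem 3). We also show that (1) is tight for unmodified TBRM (Proposition 1), so the optimal rate requires a change of algorithm.

## 2 Preliminaries

We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$ and $x_+=x\vee0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. Throughout,

$$q\in(1,\infty],\qquad \frac1p+\frac1q=1,\qquad \alpha=\max\Big\{\frac12,\frac1q\Big\}.$$

### 2.1 KL-Regularized Reinforcement Learning

Consider a Markov decision process (MDP) with countable layered state space $\mathcal S_1\cup\dots\cup\mathcal S_H$ and finite action set $\mathcal A$. The initial state, or *prompt*, is drawn from $\rho$. Transitions and rewards are deterministic. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ and a function $f$ of state-action pairs, let $f(\tau)=\sum_hf(s_h,a_h)$. We normalize the reward so that $r(\tau)\in[0,1]$ on every feasible trajectory.

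Policies may depend on the history unless they are called Markov. We write $\pi(\tau)$ for the probability of $\tau$ given its prompt, and use the same notation for prefixes. The divergences $\mathrm{KL}(\pi\|\pi')$ and $\mathrm{TV}(\pi,\pi')$ are between trajectory laws. Given a Markov reference policy $\pi_{\rm ref}$ of full support, the objective is

$$J_\beta(\pi)=\mathbb E_\pi[r(\tau)]-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$

Its maximizer is $\pi^\star$, and $\mathrm{SubOpt}(\pi)=J_\beta(\pi^\star)-J_\beta(\pi)$. We take $\beta\in(0,1]$. For $\beta>1$, dividing the objective by $\beta$ reduces the problem to $\beta=1$, so the upper bounds for that case apply with an extra factor $\beta$.

The dataset consists of $N$ independent trajectories from an unknown Markov policy $\mu$, each labeled only with $r(\tau)$. Empirical averages are denoted by $\widehat{\mathbb E}$. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and define

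$$C_q(\pi)=\max_{h\in[H]}\big\|d_h^\pi/d_h^\mu\big\|_{L_q(d_h^\mu)}\ \ge1,$$

with $C_q(\pi)=\infty$ if absolute continuity fails. The coefficient in (1) is $C_{\rm conc}=\sup_\theta C_2(\pi_\theta)^2$, and $C_\infty(\pi^\star)$ is the usual single-policy concentrability.

### 2.2 Autoregressive Function Approximation

Each $\theta\in\Theta$ specifies logits $Q_\theta:\mathcal S\times\mathcal A\to\mathbb R$, and hence

$$V_\theta(s)=\log\sum_ae^{Q_\theta(s,a)},\qquad\pi_\theta(a\mid s)=e^{Q_\theta(s,a)-V_\theta(s)}.$$

The optimal logits solve

$$Q^\star(s,a)=r(s,a)/\beta+\log\pi_{\rm ref}(a\mid s)+V^\star(s').$$

Here $s'$ is the successor of $(s,a)$, and $V^\star$ vanishes after step $H$. The pair $V^\star,\pi^\star$ is obtained from $Q^\star$ as $V_\theta,\pi_\theta$ is from $Q_\theta$.

Let $M<\infty$ be the size of a smallest subset $\Theta_0\subseteq\Theta$ whose logits approximate every $Q_\theta$ to within $1/(2HN)$ in sup norm. For $\delta\in(0,1)$, put

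$$\iota=\log(3M^2/\delta).$$

For a finite model, $M\le|\Theta|$. If $\Theta$ lies in a ball of radius $R$ in $\mathbb R^d$ and the logits are $L$-Lipschitz in $\theta$, as in (1), then $M\le(1+4RLHN)^d$ and $\iota=\widetilde O(d)$.

## 3 Capped Trajectory Bellman Residual Minimization

The trajectory residual and the loss of Yuan et al. (2025) are

$$f_\theta(\tau)=Q_\theta(s_1,a_1)+\sum_{h=2}^H\log\pi_\theta(a_h\mid s_h)-\log\pi_{\rm ref}(\tau)-\frac{r(\tau)}\beta,\qquad\mathcal L(\theta)=\widehat{\mathbb E}\big[f_\theta(\tau)^2\big].$$

The residual is a sum of functions of the pairs $(s_h,a_h)$.

**The cap.** On trajectories unlike those in the data, a parameter of zero loss can pay a KL penalty of order $H$. The optimal policy never does, because $\pi^\star(\tau)\le e^{1/\beta}\pi_{\rm ref}(\tau)$. We impose a slightly looser bound during generation. Starting from $\ell_1=1$, define the *capped policy* $\bar\pi_\theta$ by

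$$\begin{aligned}c_h(a)&=e^{3/\beta}\,\pi_{\rm ref}(a\mid s_h)/\ell_h,\\ \bar\pi_\theta(a\mid s_h,\ell_h)&=(1-\omega_h)\big(\pi_\theta(a\mid s_h)\wedge c_h(a)\big)+\omega_h\,c_h(a),\\ \ell_{h+1}&=\ell_h\,\bar\pi_\theta(a_h\mid s_h,\ell_h)/\pi_{\rm ref}(a_h\mid s_h),\end{aligned}\tag{2}$$

where $\omega_h\in[0,1]$ makes the probabilities sum to one.

Such an $\omega_h$ exists whenever $\ell_h\le e^{3/\beta}$, since the sum is at most one at $\omega_h=0$ and at least one at $\omega_h=1$. The resulting probabilities are at most $c_h$, so $\ell_{h+1}\le e^{3/\beta}$ as well. The rule stores one scalar, and it agrees with $\pi_\theta$ whenever no cap is exceeded.

> **Algorithm 1: Capped TBRM**
>
> **Input:** dataset, model $\Theta$, reference policy $\pi_{\rm ref}$, coefficient $\beta$, tolerance $\varepsilon_{\rm opt}\ge0$.
>
> 1. Let $\widehat\Theta=\{\theta\in\Theta:\mathcal L(\theta)\le\varepsilon_{\rm opt}\}$.
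> 2. *Plain selection:* take any $\widehat\theta\in\widehat\Theta$.
>
>    *Pessimistic selection:* take $\widehat\theta\in\widehat\Theta$ that minimizes, to within $1/N$,
>    $$S(\theta)=\sup_{\theta'\in\widehat\Theta}\widehat{\mathbb E}\big[(V_\theta(s_1)-V_{\theta'}(s_1))_+\wedge1\big].$$
> 3. Return $\bar\pi_{\widehat\theta}$.

With plain selection, training is ordinary TBRM. Pessimistic selection prefers low initial values. Its comparison is one-sided and clipped, so a very low value on a rare prompt cannot offset overestimation on common ones.

### 3.1 Theoretical Analysis of Capped TBRM

**Assumption 1 (Realizability).** Some $\theta^\star\in\Theta$ satisfies $Q_{\theta^\star}=Q^\star$.

Under this assumption $f_{\theta^\star}\equiv0$, so $\widehat\Theta$ is exactly the set of $\varepsilon_{\rm opt}$-minimizers considered in (1).

**Motivation.** The labels are exact. As in realizable classification, a parameter that fits the sample therefore has negligible residual outside a set of $\mu$-probability $\widetilde O(d/N)$. Summarizing this by a second moment and applying Cauchy–Schwarz loses a square root, and also introduces the range of the residual. Both losses are avoided if the *clipped* residual $|f_\theta|\wedge b$ can be transferred from $\mu$ to another policy. The clipped residual is not a sum over steps, so the lemmas of Jia et al. (2025) and Yuan et al. (2025) do not apply to it.

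**Change-of-trajectory-measure.** The following inequality supplies the transfer. It also holds for stochastic transitions.

**Lemma 1 (Clipped change of trajectory measure).** *Let $\mu$ be Markov and let $\pi$ be any policy with $C_q(\pi)<\infty$. For every $f:\mathcal S\times\mathcal A\to\mathbb R$ and $b>0$,*

$$\mathbb E_\pi\big[|f(\tau)|\wedge b\big]\le129\,H^\alpha\,C_q(\pi)\,\Big(\mathbb E_\mu\big[(|f(\tau)|\wedge b)^p\big]\Big)^{1/p}.$$

Taking $q=2$ and $b\to\infty$ recovers, up to a constant, the inequality used to prove (1). Taking $q=\infty$, dividing by $b$ and letting $b\to0$ gives

$$\mathbb P_\pi\big(f(\tau)\ne0\big)\lesssim\sqrt H\,C_\infty(\pi)\,\mathbb P_\mu\big(f(\tau)\ne0\big).$$

The proof, in Appendix B, follows the conditional law of $f(\tau)$ as the trajectory unfolds. It measures changes in this law by a translation-invariant distance. The past only translates the law, so each change depends on a single transition, where state-action coverage applies.

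To state the guarantees, define

$$\mathrm{err}(u)=H^\alpha\Big[u^{1-\alpha}+(\iota/N)^{1-1/q}\Big].$$

The next two theorems are proved in Appendix C.

**Theorem 1 (Plain selection).** *Suppose Assumption 1 holds. Each of the following statements holds with probability at least $1-\delta$, simultaneously for all $\theta\in\widehat\Theta$.*

*(a) The capped policy satisfies*

$$\mathrm{SubOpt}(\bar\pi_\theta)\lesssim\big(C_q(\pi_\theta)\vee C_q(\pi^\star)\big)\,\mathrm{err}(\beta^2\varepsilon_{\rm opt}).$$

*(b) If $\beta|f_\theta(\tau)|\le B$ for all $\theta$ and $\tau$, where $B\ge1$, then the uncapped policy satisfies*

$$\mathrm{SubOpt}(\pi_\theta)\lesssim B\,\big(C_q(\pi_\theta)\vee C_q(\pi^\star)\big)\,\mathrm{err}(\beta^2\varepsilon_{\rm opt}/B^2).$$

At $q=2$, part (a) gives

$$\mathrm{SubOpt}(\bar\pi_{\widehat\theta})\le\widetilde O\left(\sqrt{H\,C_{\rm conc}\Big(\beta^2\varepsilon_{\rm opt}+\frac dN\Big)}\right),$$

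which is (1) without the factor $H^2$.

The bound (1) assumes that $|Q_\theta|$ and $|\log\pi_{\rm ref}|$ are $O(1/\beta)$, which gives $B=O(H)$. Part (b) then shows that exact minimizers of unmodified TBRM already converge at rate $\widetilde O(H^{3/2}Cd/N)$ when $\sup_\theta C_\infty(\pi_\theta)\le C$.

**Theorem 2 (Pessimistic selection).** *Suppose Assumption 1 holds. With probability at least $1-\delta$, pessimistic selection satisfies*

$$\mathrm{SubOpt}(\bar\pi_{\widehat\theta})\le28\,\mathrm{TV}(\pi_{\widehat\theta},\pi^\star)\lesssim C_q(\pi^\star)\,\mathrm{err}(\varepsilon_{\rm opt}).$$

*In particular, for $\varepsilon_{\rm opt}=0$,*

$$\mathrm{SubOpt}(\bar\pi_{\widehat\theta})\lesssim H^{\max\{1/2,1/q\}}\,C_q(\pi^\star)\,(\iota/N)^{1-1/q}.$$

The tolerance enters Theorem 2 without the factor $\beta^2$. Since $\widehat\theta\in\widehat\Theta$, Theorem 1 applies to the same output, and one may use the smaller of the two bounds.

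## 4 Lower Bounds

Both results of this section are proved in Appendix D. Their instances have two actions and satisfy the boundedness and smoothness assumptions behind (1).

**Theorem 3 (Minimax lower bound).** *Let $q\in(1,\infty]$, $\beta\in(0,1]$, $H\ge2$, $C\ge48$ and $d,N\ge1$. There are $2^d$ MDPs that differ only in their rewards, Markov policies $\mu$ and $\pi_{\rm ref}$, and a model of size $2^d$ with the following properties. The model is realizable for each MDP, and $\max_\theta C_q(\pi_\theta)\le C$. Every learner, even one that knows $\rho$, $\mu$ and the transitions, satisfies*

$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\gtrsim\min\big\{1,\ H^\alpha\,C\,(d/N)^{1-1/q}\big\}$$

*on at least one of the MDPs.*

**Corollary 1.** *Let $H\ge2$, $C\ge48$ and $K\ge2$. Over realizable problems with $|\Theta|\le K$ and $C_q(\pi^\star)\le C$, the minimax expected sub-optimality is*

$$\asymp\ \min\Big\{1,\ H^{\max\{1/2,1/q\}}\,C\,\Big(\frac{\log K}N\Big)^{1-1/q}\Big\}.$$

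*The same holds if $C_q(\pi_\theta)\le C$ is required for all $\theta$.*

*Proof.* Algorithm 1 does not depend on $\delta$, so we may integrate the tail bound of Theorem 2 with $\varepsilon_{\rm opt}=0$. A capped policy always has sub-optimality at most $4$, by Lemma 4 in Appendix A. For the lower bound, apply Theorem 3 with $d=\lfloor\log_2K\rfloor$. ∎

Higher moments of the density ratio thus keep improving the exponent of $N$, while the exponent of $H$ stops improving at $q=2$.

The factor $H$ that Theorem 1(a) saves over (1) cannot be saved by analysis alone.

**Proposition 1 (Tightness of (1) without the cap).** *Let $\beta=1$, $H\ge3$, $C\ge48$ and $d,N\ge1$. There is a realizable problem with $\Theta=\{0,1\}^d$, $|Q_\theta|\le\log4$ and $C_{\rm conc}\le C^2$ in which some exact minimizer $\widehat\theta$ of $\mathcal L$ satisfies*

$$\mathbb E\,\mathrm{SubOpt}(\pi_{\widehat\theta})\gtrsim\min\big\{H,\ H^{3/2}\,C\sqrt{d/N}\big\}.$$

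## 5 Related Works

**Outcome-based RL.** Jia et al. (2025) introduced change of trajectory measure under state-action coverage. Their idea that a small trajectory error forces the remaining sum to concentrate at most states also underlies Lemma 1. Yuan et al. (2025) improved the horizon factor by a martingale decomposition of the conditional mean. Our proof replaces the conditional mean by a function of the conditional law. Chen et al. (2025) study online exploration from outcomes.

Ren and Xie (2026) prove the sharp rate $\widetilde O(H^2\sqrt{C_\infty(\pi^\star)/N})$ for returns in $[0,H]$, assuming reward realizability and Bellman completeness. They allow noisy labels and stochastic transitions, so their lower bound does not conflict with our rates.

**KL-regularized RL.** Strong convexity of the regularizer gives $1/(\beta N)$ rates in bandits (Zhao et al., 2024; Ji et al., 2026) and in tabular MDPs (Hao et al., 2026; Liu, 2026). For example, Hao et al. obtain $\widetilde O(H^6|\mathcal S||\mathcal A|C_\infty(\pi^\star)/(\beta N))$ from per-step rewards with stochastic transitions. Our $1/N$ rate comes from the exactness of the labels, as in realizable PAC learning (Blumer et al., 1989), and has no factor $1/\beta$. The TBRM loss is closely related to path consistency (Nachum et al., 2017) and trajectory balance (Malkin et al., 2022).

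**Pessimism with a realizable $Q^\star$.** Choosing the plausible function with the smallest initial value appears in Chen and Jiang (2022). For regularized problems, Uehara et al. (2023) and Liu et al. (2026) obtain sample complexities $\varepsilon^{-4}$ and $\varepsilon^{-2}$ under partial coverage. They use further assumptions to handle stochastic transitions. Our selection rule combines this form of pessimism with pairwise comparisons in the style of minimum-distance estimation (Devroye and Lugosi, 2001).

**Other tools.** The $\sqrt H$ growth of the variation of a bounded martingale is classical (Mertens and Zamir, 1977), and it accounts for the factor $\sqrt H$ in both of our bounds. Thresholding a generator's likelihood ratio against a safe model appears in Vyas et al. (2023). Our analysis of the cap is a form of the reverse Pinsker inequality (see Sason and Verdú, 2016).

## 6 Comparison with the Guarantee for TBRM

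The table lists the statistical terms without logarithms, when the relevant $L_q$ coefficient is at most $C$. Every entry in the last column is matched by Theorem 3.

| Coverage | Bound (1), all policies covered | Theorem 2, only $\pi^\star$ covered |
|---|---|---|
| $1<q<2$ | no guarantee | $H^{1/q}\,C\,(d/N)^{1-1/q}$ |
| $q=2$ | $H^{3/2}\,C\sqrt{d/N}$ | $\sqrt H\,C\sqrt{d/N}$ |
| $q=\infty$ | $H^{3/2}\sqrt{Cd/N}$ | $\sqrt H\,Cd/N$ |

## 7 Conclusion

We have determined the minimax rate for off-policy KL-regularized RL with exact outcome rewards, deterministic transitions and a realizable $Q^\star$. The TBRM loss attains this rate once it is combined with a decoding cap and, under partial coverage, a pessimistic selection rule.

These results are statistical. The cap is inexpensive, but we give no efficient procedure for minimizing the loss or for pessimistic selection. As in (1), the data come from a fixed Markov policy. Extending the rates to a replay buffer that changes during training remains open.

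# Appendix

## A Technical Tools

Define

$$g_\theta(\tau)=\log\frac{\pi_\theta(\tau)}{\pi^\star(\tau)},\qquad\Delta_\theta(s_1)=V_\theta(s_1)-V^\star(s_1),\qquad D_b(\theta)=\mathbb E_{\pi_\theta}\big[(g_\theta)_+\wedge b\big].$$

The first lemma collects standard consequences of the soft Bellman equation.

**Lemma 2.** *The following hold.*

1. *$\pi^\star(\tau)=\pi_{\rm ref}(\tau)\exp\big(r(\tau)/\beta-V^\star(s_1)\big)$. Moreover, $e^{-1/\beta}\le\pi^\star/\pi_{\rm ref}\le e^{1/\beta}$ on all trajectories and prefixes.*
2. *$\mathrm{SubOpt}(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star)$ for every policy $\pi$.*
3. *$f_\theta=g_\theta+\Delta_\theta$, and $\Delta_\theta(s_1)=\log\mathbb E_{\pi^\star}[e^{f_\theta}\mid s_1]$.*

*Proof.* Sum the identity

$$\log\pi^\star(a_h\mid s_h)=r(s_h,a_h)/\beta+\log\pi_{\rm ref}(a_h\mid s_h)+V^\star(s_{h+1})-V^\star(s_h)$$

over $h$ to obtain the formula in part 1. Normalization gives $V^\star(s_1)=\log\mathbb E_{\pi_{\rm ref}}[e^{r(\tau)/\beta}\mid s_1]\in[0,1/\beta]$. This proves the bounds for trajectories, and summing over completions proves them for prefixes.

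Substituting the formula into $J_\beta$ gives $J_\beta(\pi)=\beta\,\mathbb E_\rho V^\star(s_1)-\beta\,\mathrm{KL}(\pi\|\pi^\star)$, which implies part 2. Substituting it into $f_\theta$ gives $f_\theta=g_\theta+\Delta_\theta$. The last identity follows from $\mathbb E_{\pi^\star}[e^{g_\theta}\mid s_1]=1$. ∎

**Lemma 3 (From clipped residuals to policies).** *For every $\theta$ and $b\ge1$,*

$$\mathbb E_\rho[(-\Delta_\theta)_+\wedge b]\le2\,\mathbb E_{\pi^\star}[|f_\theta|\wedge b],\tag{3}$$

$$D_b(\theta)\le\mathbb E_{\pi_\theta}[|f_\theta|\wedge b]+2\,\mathbb E_{\pi^\star}[|f_\theta|\wedge b],\tag{4}$$

$$\frac{D_b(\theta)}{2b}\le\mathrm{TV}(\pi_\theta,\pi^\star)\le\mathbb E_{\pi^\star}[|f_\theta|\wedge1]+\mathbb E_\rho[(\Delta_\theta)_+\wedge1].\tag{5}$$

*Proof.* Fix $s_1$, take expectations under $\pi^\star$ given $s_1$, and let $\epsilon=\mathbb P(|f_\theta|>b)$. If $\epsilon\ge1/2$, then $2\mathbb E[|f_\theta|\wedge b]\ge b$. Otherwise, apply Lemma 2(3) and Jensen's inequality conditionally on $\{|f_\theta|\le b\}$:

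$$-\Delta_\theta\le-\log(1-\epsilon)+\frac{\mathbb E\big[|f_\theta|\mathbf 1\{|f_\theta|\le b\}\big]}{1-\epsilon}\le2\epsilon b+2\,\mathbb E\big[|f_\theta|\mathbf 1\{|f_\theta|\le b\}\big]=2\,\mathbb E[|f_\theta|\wedge b].$$

Averaging over $s_1$ proves (3). Since $(g_\theta)_+\wedge b\le(|f_\theta|\wedge b)+((-\Delta_\theta)_+\wedge b)$, (4) follows.

For (5), use

$$\mathrm{TV}(\pi_\theta,\pi^\star)=\mathbb E_{\pi_\theta}(1-e^{-g_\theta})_+=\mathbb E_{\pi^\star}(1-e^{g_\theta})_+.$$

By concavity, $y\wedge b\le b(1-e^{-y})/(1-e^{-b})\le2b(1-e^{-y})$ for $y\ge0$. This gives the left inequality. The right one follows from $(1-e^{g_\theta})_+\le(\Delta_\theta-f_\theta)_+\wedge1$. ∎

**Lemma 4 (Effect of the cap).** *Let $b=1/\beta$. For every $\theta$,*

$$\mathrm{SubOpt}(\bar\pi_\theta)\le\min\{4,\ 14\,\beta D_b(\theta)\}.$$

*Proof.* By (2) and Lemma 2(1), $\bar\pi_\theta(\tau)\le e^{3b}\pi_{\rm ref}(\tau)\le e^{4b}\pi^\star(\tau)$. Lemma 2(2) then gives the bound $4$.

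Let $\mathcal U$ be the set of trajectories with a prefix on which $\pi_\theta>e^{3b}\pi_{\rm ref}$. Write $\tau_{1:h}$ for the prefix ending with $a_h$. For $\tau\notin\mathcal U$, (2) and induction on $h$ give

$$\bar\pi_\theta(\tau_{1:h})\ge\big(\bar\pi_\theta(\tau_{1:h-1})\,\pi_\theta(a_h\mid s_h)\big)\wedge\big(e^{3b}\pi_{\rm ref}(\tau_{1:h})\big)\ge\pi_\theta(\tau_{1:h}).$$

Hence $\mathrm{TV}(\bar\pi_\theta,\pi_\theta)\le\mathbb P_{\pi_\theta}(\mathcal U)$.

Partition $\mathcal U$ by the shortest violating prefix. On each such prefix, $\pi^\star\le e^b\pi_{\rm ref}\le e^{-2b}\pi_\theta$. Therefore $\mathbb P_{\pi^\star}(\mathcal U)\le e^{-2b}\mathbb P_{\pi_\theta}(\mathcal U)$, and

$$\mathbb P_{\pi_\theta}(\mathcal U)\le\mathbb P_{\pi_\theta}(g_\theta>b)+e^b\,\mathbb P_{\pi^\star}(\mathcal U)\le D_b(\theta)/b+e^{-b}\,\mathbb P_{\pi_\theta}(\mathcal U).$$

Since $b\ge1$, we obtain $\mathrm{TV}(\bar\pi_\theta,\pi_\theta)\le2D_b(\theta)/b$.

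The function $\varphi(x)=x\,((\log x)_+\wedge4b)$ is nondecreasing and $5b$-Lipschitz. Using $\bar\pi_\theta/\pi^\star\le e^{4b}$,

$$\mathrm{KL}(\bar\pi_\theta\|\pi^\star)\le\mathbb E_{\pi^\star}\varphi\Big(\frac{\bar\pi_\theta}{\pi^\star}\Big)\le\mathbb E_{\pi^\star}\varphi\Big(\frac{\pi_\theta}{\pi^\star}\Big)+5b\,\mathrm{TV}(\bar\pi_\theta,\pi_\theta)\le4D_b(\theta)+10D_b(\theta).$$

Multiplying by $\beta$ completes the proof. ∎

## B Clipped Change of Trajectory Measure

*Proof of Lemma 1.* By scaling, assume $b=1$, and let $Y=|f(\tau)|\wedge1$. Let $s_{H+1}$ be a fixed terminal state and let $\mathcal F_h=\sigma(s_1,a_1,\dots,s_h)$. The norm $\|\cdot\|_p$ of a random variable is taken under $\mu$.

**Step 1: a decomposition into single transitions.** For $s\in\mathcal S_h$, let $\nu_s$ be the law of $\sum_{k\ge h}f(s_k,a_k)$ when $\mu$ is run from $s$. Let $\nu_{s_{H+1}}$ be the point mass at zero. For any trajectory, any $h\in[H+1]$ and any $t\in\mathbb R$, define

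$$U_h(t)=\nu_{s_h}\Big([t,t+1]-\sum_{k<h}f(s_k,a_k)\Big).$$

Since $\mu$ is Markov, $U_h(t)=\mathbb P_\mu(f(\tau)\in[t,t+1]\mid\mathcal F_h)$, which is a martingale under $\mu$. Moreover,

$$0\le U_h\le1,\qquad\int U_h(t)\,dt=1,\qquad U_{H+1}=\mathbf 1_{[f(\tau)-1,\,f(\tau)]}.$$

Put $U_0=\mathbf 1_{[-1,0]}$ and $\psi(u)=(3u-1)_+\wedge1$. The function $\psi$ is $3$-Lipschitz, equals $0$ on $[0,1/3]$, and equals $1$ on $[2/3,1]$. Define

$$G_h=\int\big|\psi(U_{h+1}(t))-\psi(U_h(t))\big|\,dt,\qquad0\le h\le H.$$

On every trajectory, the triangle inequality gives

$$2Y=\int\big|\psi(U_{H+1})-\psi(U_0)\big|\,dt\le\sum_{h=0}^HG_h.\tag{6}$$

The term $G_0$ depends only on $s_1$. By Jensen's inequality,

$$\mathbb E_\pi G_0=\mathbb E_\mu G_0\le3\,\mathbb E_\mu\int|U_{H+1}-U_0|\,dt=6\,\mathbb E_\mu Y.\tag{7}$$

For $h\ge1$, translating $t$ by $\sum_{k<h}f(s_k,a_k)$ shows that $G_h$ depends only on $(s_h,a_h,s_{h+1})$. The law of this triple under $\pi$ has density $d_h^\pi/d_h^\mu$ with respect to its law under $\mu$. Two applications of Hölder's inequality give

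$$\sum_{h=1}^H\mathbb E_\pi G_h\le C_q(\pi)\sum_{h=1}^H\|G_h\|_p\le C_q(\pi)\,H^{1/q}\Big(\mathbb E_\mu\sum_{h=1}^HG_h^p\Big)^{1/p}.\tag{8}$$

From now on, all probabilities are under $\mu$.

**Step 2: sorting the steps by scale.** Define the conditional quantile

$$\zeta_h=\min\{y\ge0:\mathbb P(Y>y\mid\mathcal F_h)\le1/3\}\in[0,1].$$

Suppose $\zeta_h<1$. Then $f(\tau)\in[-\zeta_h,\zeta_h]$ with conditional probability at least $2/3$. If $t$ is at distance more than $\zeta_h$ from $\{-1,0\}$, then $[t,t+1]$ contains $[-\zeta_h,\zeta_h]$ when $t\in[-1,0]$, and is disjoint from it otherwise. Thus

$$\psi(U_h(t))=U_0(t)\quad\text{whenever }\zeta_h<1\text{ and }\operatorname{dist}(t,\{-1,0\})>\zeta_h.\tag{9}$$

In particular, $G_h=0$ if $\zeta_h=\zeta_{h+1}=0$. Every other $h\in[H]$ belongs to exactly one of the random sets

$$I_j=\{h\in[H]:2^{-j}\le\zeta_h\vee\zeta_{h+1}<2^{1-j}\},\qquad j\ge0.$$

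Let $W_0=\mathbb R$. For $j\ge1$, let $W_j=\{t:\operatorname{dist}(t,\{-1,0\})\le2^{1-j}\}$, a deterministic set of measure at most $8\cdot2^{-j}$. Write $\|\cdot\|_{W_j}$ for the norm of $L_2(W_j)$.

For $h\in I_j$, the integrand of $G_h$ vanishes outside a subset of $W_j$ of measure at most $8\cdot2^{-j}$. For $j\ge1$ this follows from (9). For $j=0$ it holds because $\{U_h>1/3\}$ and $\{U_{h+1}>1/3\}$ each have measure at most $3$. The integrand is at most one, so this fact and Cauchy–Schwarz give

$$G_h\le8\cdot2^{-j},\qquad G_h^2\le72\cdot2^{-j}\,\|U_{h+1}-U_h\|_{W_j}^2\qquad(h\in I_j).\tag{10}$$

We also have $\|U_h\|_{W_j}^2\le1\wedge|W_j|\le8\cdot2^{-j}$ for all $h$ and $j$.

**Step 3: the contribution of one scale.** Let $T_j$ be the first $h\in[H+1]$ with $\zeta_h\ge2^{-j}$, and let $E_j$ be the event that such an $h$ exists. The inequality $\zeta_h\ge2^{-j}$ implies $\mathbb P(Y\ge2^{-j}\mid\mathcal F_h)\ge1/3$. Doob's maximal inequality therefore gives

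$$\mathbb P(E_j)\le3\,\mathbb P(Y\ge2^{-j}).\tag{11}$$

The set $I_j$ is empty outside $E_j$, and on $E_j$ its elements satisfy $h\ge T_j-1$. Because the functions $U_h$ are nonnegative, the single increment at $h=T_j-1$ has squared norm at most $16\cdot2^{-j}$. For the later increments, martingale orthogonality after the stopping time $T_j$ gives

$$\mathbb E\Big[\mathbf 1_{E_j}\sum_{h=T_j}^H\|U_{h+1}-U_h\|_{W_j}^2\Big]=\mathbb E\Big[\mathbf 1_{E_j}\big(\|U_{H+1}\|_{W_j}^2-\|U_{T_j}\|_{W_j}^2\big)\Big]\le8\cdot2^{-j}\,\mathbb P(E_j).$$

Combining these bounds with (10), and using $72\cdot24\le42^2$,

$$\mathbb E\sum_{h\in I_j}G_h^2\le(42\cdot2^{-j})^2\,\mathbb P(E_j).$$

If $p\le2$, use $\sum_{I_j}G_h^p\le H^{1-p/2}(\sum_{I_j}G_h^2)^{p/2}$ and apply Jensen's inequality conditionally on $E_j$. If $p>2$, use the first bound in (10). In both cases,

$$\mathbb E\sum_{h\in I_j}G_h^p\le H^{(1-p/2)_+}(42\cdot2^{-j})^p\,\mathbb P(E_j).\tag{12}$$

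**Step 4: summing over scales.** We have $\sum_{j\ge0}2^{-jp}\mathbf 1\{Y\ge2^{-j}\}\le2Y^p$. Hence (11) and (12) imply

$$\mathbb E\sum_{h=1}^HG_h^p\le6\cdot42^p\,H^{(1-p/2)_+}\,\mathbb EY^p.$$

Insert this into (8), and note that $1/q+(1/p-1/2)_+=\alpha$. Together with (6) and (7), this gives

$$2\,\mathbb E_\pi Y\le\big(6+252\,H^\alpha C_q(\pi)\big)\|Y\|_p\le258\,H^\alpha C_q(\pi)\|Y\|_p.\qquad∎$$

## C Proofs of Theorems 1 and 2

**Uniform convergence.** Let $Z_{\theta,\theta'}=(V_\theta(s_1)-V_{\theta'}(s_1))_+\wedge1$.

**Lemma 5.** *Fix $b\ge1$. With probability at least $1-\delta$, the following hold for all $\theta,\theta'\in\Theta$ and all policies $\pi$:*

$$\mathbb E_\pi[|f_\theta|\wedge b]\lesssim b\,C_q(\pi)\,\mathrm{err}\big(\mathcal L(\theta)/b^2\big),\tag{13}$$

$$\mathbb E_\rho Z_{\theta,\theta'}\le2\widehat{\mathbb E}Z_{\theta,\theta'}+\frac{5\iota}N,\qquad\widehat{\mathbb E}Z_{\theta,\theta'}\le2\mathbb E_\rho Z_{\theta,\theta'}+\frac{5\iota}N.\tag{14}$$

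**Bounding the sub-optimality.** We first derive the two theorems from this lemma.

*Proof of Theorem 1.* For (a), take $b=1/\beta$. Lemma 4 and (4) give

$$\mathrm{SubOpt}(\bar\pi_\theta)\le14\beta\Big(\mathbb E_{\pi_\theta}[|f_\theta|\wedge b]+2\,\mathbb E_{\pi^\star}[|f_\theta|\wedge b]\Big).$$

Apply (13) to both terms and use $\mathcal L(\theta)\le\varepsilon_{\rm opt}$.

For (b), Lemma 2(3) and Jensen's inequality give $\mathbb E_\rho\Delta_\theta\ge\mathbb E_{\pi^\star}f_\theta$. Therefore

$$\mathrm{SubOpt}(\pi_\theta)=\beta\big(\mathbb E_{\pi_\theta}f_\theta-\mathbb E_\rho\Delta_\theta\big)\le\beta\big(\mathbb E_{\pi_\theta}|f_\theta|+\mathbb E_{\pi^\star}|f_\theta|\big).$$

Apply (13) with $b=B/\beta$, for which clipping has no effect. ∎

*Proof of Theorem 2.* The first inequality follows from Lemma 4 and the left side of (5). The second is trivial if $\iota>N$, so assume $\iota\le N$. Work on the event of Lemma 5 with $b=1$. By (13),

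$$\xi:=\sup_{\theta\in\widehat\Theta}\mathbb E_{\pi^\star}[|f_\theta|\wedge1]\lesssim C_q(\pi^\star)\,\mathrm{err}(\varepsilon_{\rm opt}).$$

By (3), $\mathbb E_\rho Z_{\theta^\star,\theta'}\le2\xi$ for every $\theta'\in\widehat\Theta$. Then (14) gives $S(\theta^\star)\le4\xi+5\iota/N$. Since $\theta^\star\in\widehat\Theta$ and $\iota\ge1$,

$$\widehat{\mathbb E}Z_{\widehat\theta,\theta^\star}\le S(\widehat\theta)\le S(\theta^\star)+1/N\le4\xi+6\iota/N.$$

Using (14) again,

$$\mathbb E_\rho[(\Delta_{\widehat\theta})_+\wedge1]=\mathbb E_\rho Z_{\widehat\theta,\theta^\star}\le8\xi+17\iota/N.$$

The right side of (5) now yields $\mathrm{TV}(\pi_{\widehat\theta},\pi^\star)\le9\xi+17\iota/N$. Finally, $\iota/N\le(\iota/N)^{1/p}\le\mathrm{err}(\varepsilon_{\rm opt})$. ∎

### C.1 Proof of Lemma 5

A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ and $\mathbb Ee^X\le e^{2\mathbb EX}$. By Markov's inequality, each of

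$$\mathbb EX\le2\widehat{\mathbb E}X+2\iota/N,\qquad\widehat{\mathbb E}X\le2\mathbb EX+2\iota/N$$

fails with probability at most $e^{-\iota}$.

Let $Y_\theta=(|f_\theta|/b)\wedge1$. Apply the first inequality to $Y_\theta^p$ for $\theta\in\Theta_0$, and both inequalities to $Z_{\theta,\theta'}$ for $\theta,\theta'\in\Theta_0$. These are at most $3M^2$ inequalities, so they all hold with probability at least $1-\delta$.

Log-sum-exp is $1$-Lipschitz in sup norm. Replacing parameters by their approximations in $\Theta_0$ therefore changes each of $f_\theta$, $Y_\theta$ and $Z_{\theta,\theta'}$ by at most $1/N$. This proves (14). By Minkowski's inequality it also gives, for all $\theta\in\Theta$,

$$(\mathbb E_\mu Y_\theta^p)^{1/p}\le2(\widehat{\mathbb E}Y_\theta^p)^{1/p}+2(\iota/N)^{1/p}+3/N\le2\big(\mathcal L(\theta)/b^2\big)^{1-\alpha}+5(\iota/N)^{1/p}.$$

The last step uses $1-\alpha=\min\{1/2,1/p\}$, together with Jensen's inequality when $p\le2$ and $Y_\theta^p\le Y_\theta^2$ when $p>2$. Lemma 1 applied to $f_\theta$ now gives (13). ∎

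## D Hard Instances

In both constructions the actions are $+$ and $-$, and $\pi_{\rm ref}(+\mid s)=3/4$ at every state. States implicitly carry the step index. There is an absorbing *sink* with zero reward, which receives all prompt probability not assigned elsewhere.

### D.1 Proof of Theorem 3

The unknown reward is revealed when a trajectory crosses a bridge of length $m$. The reference policy drifts across it, whereas the behavior policy performs a symmetric walk. The behavior policy thus covers the bridge well but seldom crosses it.

**Parameters.** Let $m=1$ if $q\le2$, and $m=1\vee\lfloor\sqrt H/4\rfloor$ if $q>2$. Then $m^2\le H$, and $m\ge\sqrt H/8$ in the second case. Set

$$\kappa=1\wedge\frac C{48}H^{1/q}m^{1-2/q}\Big(\frac dN\Big)^{1/p},\qquad\eta=\frac12\wedge\frac{dm}{2\kappa N},\qquad\lambda=\frac\kappa{6dH}.$$

Since $H^{1/q}m^{1-2/q}\ge H^\alpha/8$, it suffices to prove a lower bound of order $\kappa$.

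**Transitions.** For each $x\in[d]$ there is a bridge with positions $1,\dots,m$, present at steps $2,\dots,H$. Action $+$ moves right and action $-$ moves left. Stepping off either end leads to the sink.

The bridge is entered from prompts called *gates*. Each gate has a decision step, and until then it stays in place under either action. At the decision step, $+$ *enters* the bridge and $-$ *quits* to the sink. For each $x$ there are:

- for each $k\in[H-1]$, a *left gate* with decision step $k$ that enters at position $1$;
- for each $k\in[H-1]$, a *right gate* with decision step $k$ that enters at position $m$;
- for each $j\in[m]$, a *filling gate* with decision step $1$ that enters at position $j$.

Each gate has prompt probability $\lambda$. There are at most $3dH$ gates, so the sink has prompt probability at least $1/2$. Left gates with $k\le H/2$ are called *main gates*.

The behavior policy enters with probability $\eta$ at decision steps and is uniform everywhere else.

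**Rewards and model.** For $\theta\in\{0,1\}^d$, the rewards in component $x$ are:

- $1/2$ for quitting at a main gate, and $1$ for quitting at any other gate;
- $1-\theta_x$ for entering from a right gate;
- $\theta_x$ for playing $+$ at position $m$;
- $0$ otherwise.

Every total reward lies in $[0,1]$. Let $Q_\theta$ be the optimal logits for these rewards, so that $\pi_\theta$ is the optimal policy of instance $\theta$. The difference $Q_\theta-\log\pi_{\rm ref}$ is the logarithm of the reference expectation of $\exp(\text{reward-to-go}/\beta)$. Hence $|Q_\theta|\le3/\beta$, and $Q_\theta$ extends to a smooth $(1/\beta)$-Lipschitz function of $\theta\in[0,1]^d$.

**Step 1: optimal policies are dominated by the reference.** Let $\sigma$ be the probability that $\pi_{\rm ref}$, having entered from a given main gate, steps off the right end within the horizon. We claim that $\sigma\ge1/3$.

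If $m=1$, then $\sigma=3/4$. If $m\ge2$, then $H\ge16m^2\ge32m$. A walk from position $1$ that steps right with probability $3/4$ avoids $0$ forever with probability $2/3$. By Wald's identity, its expected exit time from the bridge is at most $2m$. At least $H/2$ moves are available, so Markov's inequality gives $\sigma\ge2/3-4m/H\ge1/3$.

From every prompt, $\pi_{\rm ref}$ therefore attains the largest possible total reward with probability at least $1/4$. At a gate it does so either by quitting or, at a main gate with $\theta_x=1$, by entering and crossing. Lemma 2(1) gives

$$\pi_\theta(\tau)\le4\,\pi_{\rm ref}(\tau)\qquad\text{for all }\theta,\tau.\tag{15}$$

**Step 2: coverage.** Let $u_h(j)$ and $v_h(j)$ be the probabilities, under $\mu$ and $\pi_{\rm ref}$ respectively, of being at position $j$ of a fixed bridge at step $h$. We have $u_2(j)\in[\lambda\eta,3\lambda\eta]$ and $v_2(j)\le3\lambda$. For $2\le h<H$,

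$$u_{h+1}(j)=\tfrac12u_h(j-1)+\tfrac12u_h(j+1),\qquad v_{h+1}(j)=\tfrac34v_h(j-1)+\tfrac14v_h(j+1).$$

Here the inflow from the gates is represented by the boundary values

$$u_h(0)=u_h(m+1)=2\lambda\eta,\qquad v_h(0)=\lambda,\qquad v_h(m+1)=3\lambda.$$

By induction,

$$\lambda\eta\le u_h(j)\le3\lambda\eta,\qquad v_h(j)\le3\lambda.\tag{16}$$

The ratio $d_h^{\pi_{\rm ref}}/d_h^\mu$ is at most $3$ on sink, waiting and quitting pairs. On entering and bridge pairs it is at most $9/(2\eta)$. At each step, these last pairs have total $\mu$-probability at most $d(3m+2)\lambda\eta\le\kappa\eta m/H$. With (15), this gives

$$C_q(\pi_\theta)\le12+18\,\eta^{-1/p}(\kappa m/H)^{1/q}.$$

If $\eta=1/2$, the right side is at most $48\le C$. Otherwise it is at most

$$12+36\,\kappa\,(N/d)^{1/p}\,m^{2/q-1}H^{-1/q}\le12+\tfrac34C\le C.$$

**Step 3: the data rarely reveal a coordinate.** Call a trajectory *informative for $x$* if its total reward depends on $\theta_x$. Entering from a left gate and never leaving on the right gives total $0$. Entering from a right gate and leaving on the right gives total $1$. An informative trajectory must therefore do one of the following:

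- enter from a filling gate;
- cross the bridge after entering from a left or right gate;
- be on the bridge at step $H$.

A symmetric walk started at an end position crosses with probability at most $1/(m+1)$. By (16) and $m^2\le H$, a trajectory from $\mu$ is informative for $x$ with probability at most

$$\lambda\eta\Big(m+\frac{2H}{m+1}+3m\Big)\le\frac{6\lambda\eta H}m=\frac{\kappa\eta}{dm}\le\frac1{2N}.$$

So with probability at least $1/2$, no trajectory in the dataset is informative for $x$.

**Step 4: the cost of an unknown coordinate.** Fix a main gate of component $x$, and let $z_i$ be its optimal entering probability when $\theta_x=i$. With $y=e^{1/(2\beta)}$, Lemma 2(1) gives

$$\frac{z_0}{1-z_0}=\frac3y,\qquad\frac{z_1}{1-z_1}=\frac{3(1-\sigma+\sigma y^2)}y\ge y+\frac2y.$$

Writing $\mathrm{kl}$ for the Bernoulli divergence, we claim that

$$\beta\big[\mathrm{kl}(z\|z_0)+\mathrm{kl}(z\|z_1)\big]\ge1/2000\qquad\text{for all }z\in[0,1].\tag{17}$$

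Suppose first that $\beta\le1/9$. We have $z_0\le3/y$ and $1-z_1\le1/y$. By Jensen's inequality, the bracket in (17) is at least

$$-2\log\Big(\sqrt{z_0z_1}+\sqrt{(1-z_0)(1-z_1)}\Big)\ge-2\log(3y^{-1/2}).$$

The left side of (17) is then at least $1/2-2\beta\log3\ge1/4$.

Suppose next that $1/9<\beta\le1$. Then $y\ge\sqrt e$ gives $z_0<0.66$, and $y+2/y\ge2\sqrt2$ gives $z_1>0.73$. By Pinsker's inequality the bracket is at least $(z_1-z_0)^2\ge0.0049$. This proves (17).

**Step 5: averaging.** We conclude by the method of Assouad (1983). By Lemma 2(2) and data processing,

$$\mathrm{SubOpt}(\widehat\pi)\ge\lambda\sum_{x=1}^d\ \sum_{\text{main gates of }x}\beta\,\mathrm{kl}(\widehat z\,\|\,z_{\theta_x}),$$

where $\widehat z$ is the probability that $\widehat\pi$ enters when started at the gate.

Draw $\theta$ uniformly from $\{0,1\}^d$. The unlabeled trajectories are independent of $\theta$. Condition on them, on the coordinates other than $\theta_x$, and on the learner's internal randomness. If no trajectory is informative for $x$, then $\widehat\pi$ is the same for both values of $\theta_x$. By Step 3 and (17),

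$$\mathbb E\,\mathrm{SubOpt}(\widehat\pi)\ge\lambda\,d\,\lfloor H/2\rfloor\cdot\frac12\cdot\frac1{4000}\gtrsim\kappa.$$

Some $\theta$ attains at least this average. ∎

### D.2 Proof of Proposition 1

In this instance, a wrong parameter accumulates a log-likelihood ratio of order $H$. The behavior policy almost always cancels it before the episode ends, so the loss does not detect it.

**Construction.** Let $r\equiv0$, so that $\pi^\star=\pi_{\rm ref}$ and $Q^\star=\log\pi_{\rm ref}$. Put

$$n=\lfloor H/3\rfloor,\qquad\kappa=1\wedge\frac C{16}\sqrt{\frac{nd}N},\qquad\eta=\frac18\wedge\frac d{4\kappa N},\qquad\lambda=\frac\kappa{2dn}.$$

Each prompt $(x,k)\in[d]\times[n]$ has probability $\lambda$, which leaves at least $1/2$ for the sink. A non-sink state records the prompt and an integer counter $z$, initially zero. An episode has three phases.

- *Walk*, at steps $1,\dots,n$. Action $-$ increases $z$ by one and action $+$ decreases it by one.
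- *Wait*, at steps $n+1,\dots,n+k-1$. Actions have no effect.
- *Return*, at steps $n+k+i$ for $i\ge0$. If $z=0$, both actions lead to the sink. Otherwise, the action that would move $z$ toward zero in the walk does so, and the other action *aborts* to the sink.

Without an abort, the counter returns to zero within the horizon.

Call the walk states and the return states with $z\ne0$ *active*. For $\theta\in\{0,1\}^d$, let $\pi_\theta(+\mid s)=3/4-\theta_x/2$ at active states of component $x$, and let $\pi_\theta=\pi_{\rm ref}$ elsewhere. Set $Q_\theta=\log\pi_\theta$. This model is bounded by $\log4$, extends smoothly to $[0,1]^d$, and is realizable with $\theta^\star=0$.

Here $f_\theta(\tau)=\log(\pi_\theta(\tau)/\pi_{\rm ref}(\tau))$. Until an abort, the running log-ratio equals $\theta_xz\log3$. Hence $f_\theta(\tau)=0$ unless $\tau$ aborts in a component with $\theta_x=1$.

During the walk, let $\mu$ generate the equal mixture of the path laws for $\theta_x=0$ and $\theta_x=1$. Their likelihood ratio is $3^z$, so this mixture is the Markov policy

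$$\mu(+\mid z)=\frac{3+3^z}{4(1+3^z)}.$$

At an active return state with index $i$, let $\mu$ abort with probability $\eta(3/4)^i$. Elsewhere let $\mu=\pi_{\rm ref}$. Given the prompt and the walk, $\mu$ aborts with probability at most $4\eta\le1/2$.

**Coverage.** For every $\theta$, the ratio $d_h^{\pi_\theta}/d_h^\mu$ is at most $2$ on walk, wait and sink pairs. It is at most $4$ on non-aborting return pairs. The policy $\pi_\theta$ survives $i$ active return steps with probability at most $(3/4)^i$, so the ratio on aborting pairs is at most $4/\eta$.

At any step, aborting pairs have $\mu$-probability at most $d\lambda\eta\sum_{i\ge0}(3/4)^i=2\kappa\eta/n$. Consequently,

$$C_2(\pi_\theta)^2\le16+\frac{32\kappa}{n\eta}\le\max\{272,\ 16+C^2/2\}\le C^2.$$

**A bad minimizer.** Let $\widehat\theta_x=1$ if no sampled trajectory aborts in component $x$, and $\widehat\theta_x=0$ otherwise. Then $\mathcal L(\widehat\theta)=0$. A single trajectory aborts in component $x$ with probability at most $4n\lambda\eta\le1/(2N)$, so $\mathbb E\widehat\theta_x\ge1/2$.

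In a component with $\widehat\theta_x=1$, each of the $n$ walk steps contributes $\mathrm{kl}(1/4\|3/4)=\frac12\log3$ to the KL divergence. The component has probability $n\lambda=\kappa/(2d)$. By Lemma 2(2) and the chain rule,

$$\mathbb E\,\mathrm{SubOpt}(\pi_{\widehat\theta})\ge\frac d2\cdot\frac\kappa{2d}\cdot\frac{n\log3}2\gtrsim\min\big\{H,\ H^{3/2}\,C\sqrt{d/N}\big\}.\qquad∎$$
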